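\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\T}{\mathcal{T}}

\begin{document}
\title{Stationary analysis of networks of coupled processors subject to global breakdowns: when is there a Pollaczek--Khinchine formula with bounded remainder?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Networks of coupled processors subject to global breakdowns}
\institute{}
\maketitle

\begin{abstract}
We study an open network of $N$ exponential stations with Poisson arrivals and arbitrary Markovian routing. A fixed fraction of the capacity of the idle stations, possibly all of it, is passed to the busy ones. The whole network fails at Poisson epochs, repair times have an arbitrary distribution with finite variance, and jobs keep arriving during repairs. We express the mean stationary queue lengths as an explicit combination of at most $N$ Pollaczek--Khinchine terms, plus a remainder. For loads bounded away from one, the remainder is bounded over all breakdown rates and repair distributions if and only if no station is \emph{critical}. This condition is explicit and holds for almost all service rates. When it fails, the worst-case remainder has the order of the square root of the main term. When it holds and the bottleneck is unique, one more term makes the bound uniform in the load as well. We also give a closed-form approximation of the joint generating function, with an error bound.
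\end{abstract}

\section{Introduction}
A queueing network rarely has a product-form distribution if its service can be interrupted, or if the speed of one station depends on the state of the others. With two stations, the distribution can often be recovered from a boundary value problem. With three or more there is no comparable method, and even the mean queue lengths are in general unknown.

Dimitriou \cite{dim} combined the two features in a two-station tandem. The stations share one unit of capacity, both stop when the network breaks down, and jobs accumulate until it is repaired. He named larger networks and general routing as the next problem.

In this work we treat any number of stations, any routing, and general repair times. We do not obtain the exact stationary distribution. We obtain closed formulas together with error bounds whose constants do not depend on the breakdown mechanism. Let $\gamma$ be the breakdown rate and $S$ a repair time, and put $m=\gamma\E S$ and $b=\gamma\E S^2$. The queue-length vector $Q$ in the operating mode satisfies
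\begin{equation}\label{main}
\E Q=\sum_{k=1}^{r}\frac{b}{2(d_k-m)}\,g_k+\Delta .
\end{equation}
Here $r\le N$, and the numbers $d_1\le\dots\le d_r$ and the vectors $g_k$ come from the traffic equations of the network without breakdowns. The margin of stability is $\eta=d_1-m$. The sum in (\ref{main}) has order $b/\eta$, which is arbitrarily large at a given load if repairs are long. Our aim is to determine the size of the remainder $\Delta$.

\subsection{Related work}
The boundary value method for two coupled processors goes back to \cite{fay,cb}. It was applied to the coupled tandem in \cite{res,van}, and to a two-node network with breakdowns in \cite{mik}. The analysis in \cite{dim} uses this method and the power series approximation of \cite{wal}. Unreliable networks of arbitrary size have product forms under rules that keep jobs away from failed stations; see \cite{som}. For long interruptions during which jobs accumulate, Chen and Whitt \cite{cw} proved process limits for networks without coupling.

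The closest explicit stationary results concern fluid networks with L\'evy input. Tandems were solved by Kella and Whitt \cite{kw} and Kella \cite{kel}, and tree networks were treated by D\c{e}bicki, Dieker and Rolski \cite{ddr}. That framework, also used in the recent work \cite{dkm}, excludes loops and merges. Badila and Resing \cite{br} solved a parallel coupled model with ordered inputs. These results concern workloads, and do not bound the error made for a network of individual jobs with random services and routes. The transform in our Proposition \ref{prop} is the quasi-product form of \cite{kel,ddr} in other variables. What is new is its relation to the present networks.

We borrow several tools. Our traffic equations adapt those of Goodman and Massey \cite{gm}, and our path estimates use the weighted maximum norm of Harrison and Reiman \cite{hr}. Quadratic test functions are used as in \cite{kk,es}, and generators are compared by Stein's method as in \cite{bd,gw}. An analogous reduction of a network with one scalar input to a sum of one-dimensional elements is known in hysteresis theory \cite{klmr}.

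\subsection{Our contribution}
\paragraph{Applications} In an assembly line with a shared workforce, or an access network with shared bandwidth, a common failure stops all operations but not the demand. Formula (\ref{main}) shows at which stations the backlog is held, and how this depends on the sharing weights. It also shows that any approximation which sees the breakdowns only through the availability $1/(1+m)$ has unbounded error.

\paragraph{Fundamental contribution} Critical stations and bottlenecks are defined in Section \ref{sec:thr}. For stable networks with $b<\infty$ we prove the following, with $C$ independent of $\gamma$ and of the law of $S$.
\begin{enumerate}
\item If no station is critical, then $|\Delta|\le C/\eta$. If the bottleneck is also unique, then $\Delta$ is an explicit vector up to an error of at most $C$, at every stable load (Theorem \ref{th1}).
\item If no station is critical and $b\ge1$, the joint law of $\eta Q/b$ agrees with an explicit law to order $1/b$ on smooth test functions, uniformly in the load (Theorem \ref{th2}).
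\item If some station is critical and $\eta$ is bounded below, then $|\Delta|=O(\sqrt{1+b})$, and this order is attained (Theorem \ref{th3}).
\end{enumerate}
The method is to find $r$ linear combinations of the queue lengths whose drifts are those of $M/G/1$ workloads with a common input, apart from boundary terms. The main work is to bound these terms independently of the breakdowns.

Section \ref{sec:mod} introduces the model and the lemmas, which are proved in the appendices. Sections \ref{sec:mean} and \ref{sec:law} treat the means and the distribution, Section \ref{sec:crit} the critical case, and Section \ref{sec:ex} two examples.

\section{The model and the functional equations}\label{sec:mod}
A job at station $j\in\{1,\dots,N\}$ needs an exponential amount of work with parameter $\nu_j$. It then moves to station $l$ with probability $P_{jl}$, or leaves with probability $P_{j0}$. The matrix $P=(P_{jl})_{j,l\ge1}$ has spectral radius less than one.

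The stations have weights $p_j>0$ with sum one, and $\kappa\in[0,1]$ is the degree of coupling. Put $c_0=1-\kappa$, $c=\kappa p$, $\mu_j=p_j\nu_j$ and $\chi_j(q)=1\{q_j>0\}$. In state $q$, a busy station $j$ works at speed $p_j\sigma(q)$, where
\[
\sigma(q)=\frac{1}{c_0+c\cdot\chi(q)} .
\]
When $\kappa=1$ we set $\sigma(0)=1$. The case $\kappa=1$ is the coupling of \cite{dim}, and $\kappa=0$ gives a Jackson network.

While the network operates, jobs arrive in independent Poisson streams with rate vector $a$, and a breakdown occurs at rate $\gamma$. All service then stops for an independent time distributed as $S$, during which the arrival rates are $\alpha\ne0$. We assume $b<\infty$.

We delete the repair periods from the time axis. A breakdown then brings a batch $A$ whose coordinates, given $S$, are independent Poisson variables with means $\alpha_jS$. With unit vectors $e_j$ and $e_0=0$, the generator is
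\begin{align*}
\Lg f(q)={}&\sum_j a_j[f(q+e_j)-f(q)]+\gamma\E[f(q+A)-f(q)]\\
&+\sigma(q)\sum_j\mu_j\chi_j(q)\sum_{l=0}^NP_{jl}[f(q-e_j+e_l)-f(q)].
\end{align*}
Let $Q$ have the stationary law, and let $\Pi_0(z)=\E\prod_j z_j^{Q_j}$. Breakdowns see time averages, so the generating function conditional on the repair mode is
\[
\Pi_1(z)=\Pi_0(z)\,\frac{1-\E e^{-S\,\alpha\cdot(\one-z)}}{\alpha\cdot(\one-z)\,\E S},
\]
and the unconditional mean is $\E Q+b\alpha/(2(1+m))$. It therefore suffices to study $Q$.

Throughout, $|\cdot|$ is the $\ell^1$ norm. The letter $C$ denotes constants that depend only on $(N,P,\nu,p,\kappa,a,\alpha)$. An \emph{M-matrix} is an invertible matrix with nonpositive off-diagonal entries and nonnegative inverse. For $x\ge0$ put
\begin{gather*}
\lambda(x)=a+x\alpha,\qquad R=(I-P^{\top})\operatorname{diag}(\mu),\qquad R^x=R-\lambda(x)c^{\top},\\
\rho(x)=c_0\max_j\,(R^{-1}\lambda(x))_j+c\cdot R^{-1}\lambda(x).
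\end{gather*}
The load is $\rho(m)$, and we always assume $\rho(m)<1$. In particular $\rho(0)<1$.

\subsection{Overload thresholds}\label{sec:thr}
Consider the network without breakdowns, fed at rates $\lambda(x)$, and let $x$ grow. To describe it, for $y\ge0$ let $u=u(y)\in[0,1]^N$ solve
\begin{equation}\label{traffic}
\mu_ju_j=\min\{\mu_j,\iota_j\},\qquad \iota_j=y\alpha_j+(c_0+c\cdot u)a_j+\sum_i\mu_iu_iP_{ij}.
\end{equation}
Put $\omega(y)=c_0+c\cdot u(y)$ and $h_j(y)=(\iota_j-\mu_j)^+$. On a clock that runs at speed $\sigma$, $u_j$ is the utilization of station $j$ and $h_j$ is the growth rate of its queue. The corresponding level is $x=y/\omega(y)$.

Let $y_j=\inf\{y:h_j(y)>0\}$. Call station $j$ \emph{congested} if $y_j<\infty$, and then put $d_j=y_j/\omega(y_j)$. Otherwise put $d_j=\infty$. Number the stations so that the congested ones are $1,\dots,r$, with $y_1\le\dots\le y_r$. Let $F_k=\{i:d_i>d_k\}$, so that $F_r$ is the set of stations that are not congested.

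\begin{lemma}\label{l1}
Equation (\ref{traffic}) has a unique solution, $u$ and $h$ are continuous and nondecreasing, and $0<y_1<\infty$. Moreover:
\begin{enumerate}
\item[(a)] $y/\omega(y)$ is nondecreasing on $(0,\infty)$ and maps $[y_1,\infty)$ bijectively onto $[d_1,\infty)$. Also, $\rho(d_1)=1$, and $\rho(x)<1$ if and only if $x<d_1$.
\item[(b)] For congested $j$, $u_j(y)<1$ if and only if $y<y_j$.
\item[(c)] $\alpha$ vanishes on $F_r$, and $u$ is constant on $[y_r,\infty)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

\begin{definition}
Station $j$ is \emph{critical} if it is not congested and $u_j(y_r)=1$. The \emph{bottleneck is unique} if $d_j>d_1$ for all $j\neq1$.
\end{definition}

Thus a critical station is loaded exactly to capacity when all congested stations are busy. For a given set $F_r$, the condition $u_j(y_r)=1$ is an algebraic equation in $\nu$. It is not an identity, because the solution $u_{F_r}$ of the linear system tends to $0$ when the rates in $F_r$ are scaled up. Hence, for almost all $\nu$, no station is critical.

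For $x\ge d_1$, write $u^x,h^x$ for the values of $u,h$ at the corresponding $y\geq y_1$, and put $G(x)=h^x/\omega(y)$. For $x<d_1$ put $h^x=G(x)=0$ and
\[
u^x=\frac{c_0R^{-1}\lambda(x)}{1-c\cdot R^{-1}\lambda(x)},
\]
whose coordinates are less than one. In both cases $h^x=c_0\lambda(x)-R^xu^x$. Consequently, for every $\chi\in[0,1]^N$ with $\sigma=1/(c_0+c\cdot\chi)<\infty$,
\begin{equation}\label{drift}
\lambda(x)-\sigma R\chi=\sigma\,[\,h^x+R^x(u^x-\chi)\,].
\end{equation}

\begin{lemma}\label{l2}
For each $k\le r$ there is a unique row vector $\ell_k$ supported on $\{k\}\cup F_k$ such that $\ell_kR^{d_k}$ vanishes on $F_k$ and $\ell_k\alpha=1$. It satisfies $\ell_k\ge0$ and $\ell_{kk}>0$. There are unique vectors $g_1,\dots,g_r$ supported on the congested stations with $\ell_kg_l=1\{k=l\}$, and
\begin{equation}\label{G}
G(x)=\sum_{k=1}^r(x-d_k)^+g_k .
\end{equation}
\end{lemma}
\begin{proof}
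See Appendix \ref{appA}.
\end{proof}

The vector $G(x)$ gives the growth rates of the queues in the overloaded fluid network. By (\ref{G}), the sum in (\ref{main}) is determined by the breakpoints of $G$ and its changes of slope.

\subsection{The boundary terms}
Put $Y_k=\ell_kQ$, $\eta=d_1-m>0$, and
\[
\Lambda=1+\sum_{j\text{ critical}}\E Q_j .
\]
Thus $\Lambda=1$ when no station is critical.

\begin{lemma}\label{l3}
The chain has a unique stationary law, $\E|Q|<\infty$, and $\E|Q_{F_r}|\le C\Lambda$.
\end{lemma}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

The linear map $q\mapsto q-\sum_k(\ell_kq)g_k$ vanishes on vectors supported on the congested stations. Therefore
\begin{equation}\label{dec}
\E\Big|Q-\sum_kY_kg_k\Big|\le C\Lambda .
\end{equation}
For $f$ whose gradient grows at most linearly we have the functional equation
\begin{equation}\label{bar}
\E\,\Lg f(Q)=0 .
\end{equation}
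Indeed, it holds for $f$ truncated at $\pm n$, and dominated convergence applies because $\E|Q|$ and $\E|A|^2$ are finite.

Define $\beta_k$ by $\Lg(\ell_kq)=m-d_k+\beta_k(q)$, and let $U_{ki}=(\ell_kR^{d_k})_i$. We have $\ell_kh^{d_k}=0$, and $u_i^{d_k}=1$ for $i\notin F_k$. Multiplying (\ref{drift}) by $\ell_k$ at $x=d_k$ gives
\begin{equation}\label{beta}
\beta_k(q)=\sigma(q)\sum_{i:\,d_i\le d_k}U_{ki}\,1\{q_i=0\},
\end{equation}
except when $\kappa=1$ and $q=0$. Note that $U_{ki}\le0$ for $i\ne k$. The following estimate is the key to all our results.

\begin{lemma}\label{l4}
For every $k\le r$, $\E[Y_k|\beta_k(Q)|]\le C\Lambda$. If no station is critical and the bottleneck is unique, then also $\E[Y_1|\beta_1(Q)|]\le C\eta$.
\end{lemma}
\begin{proof}
See Appendix \ref{appC}.
\end{proof}

\section{The case without critical stations: mean queue lengths}\label{sec:mean}
Let $v=(I-P^\top)^{-1}\lambda(m)$ and
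\[
\Gamma_k=\sum_iv_i\,\ell_{ki}\Big(\ell_{ki}-\sum_{l\geq1}P_{il}\ell_{kl}\Big).
\]

\begin{theorem}\label{th1}
Suppose that no station is critical. For all $\gamma$ and $S$ with $m<d_1$ and $b<\infty$, the remainder in (\ref{main}) satisfies $|\Delta|\le C/\eta$. If moreover the bottleneck is unique, then
\begin{equation}\label{pk}
\Big|\,\E Q-\sum_{k=1}^r\frac{b}{2(d_k-m)}\,g_k-\frac{\Gamma_1}{d_1-m}\,g_1\Big|\le C .
\end{equation}
\end{theorem}
\begin{proof}
Equation (\ref{bar}) for linear functions shows that $v_i$ is the rate of service completions at station $i$. Now take $f(q)=(\ell_kq)^2$. We have $\gamma\E(\ell_kA)^2=b+m\sum_i\alpha_i\ell_{ki}^2$. With $\ell_{k0}=0$, the mean sum of squared jumps of $Y_k$ per unit time is thus
\[
b+\sum_i\lambda_i(m)\ell_{ki}^2+\sum_iv_i\sum_{l=0}^NP_{il}(\ell_{kl}-\ell_{ki})^2=b+2\Gamma_k,
\]
where we used $v=\lambda(m)+P^\top v$. Hence
\begin{equation}\label{EY}
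\E Y_k=\frac{b/2+\Gamma_k+\E[Y_k\beta_k(Q)]}{d_k-m}.
\end{equation}
Since $m<d_1$, we have $|\Gamma_k|\le C$. Lemma \ref{l4} and (\ref{dec}) give, for every network,
\begin{equation}\label{gen}
|\Delta|\le C\Lambda/\eta,\qquad \E|Y|\le C(\Lambda+b)/\eta .
\end{equation}
This proves the first claim. If the bottleneck is unique, then $d_k-m\ge d_2-d_1>0$ for $k\ge2$, so $|\E Y_k-b/(2(d_k-m))|\le C$ for these $k$. For $k=1$, use the second part of Lemma \ref{l4} in (\ref{EY}). \qed
\end{proof}

\section{The joint distribution}\label{sec:law}
Let $J[s,t)$ be the total length of the repairs that begin during the operating-time interval $[s,t)$. This is a compound Poisson process. For $x>m$ put
\begin{equation}\label{Z}
Z(x,t)=\max_{s\ge0}\{J[t-s,t)-xs\},\qquad Z_k=Z(d_k,0),\qquad Q^*=\sum_{k=1}^rZ_kg_k .
\end{equation}
The $Z_k$ are the stationary workloads of $M/G/1$ queues with common input $J$ and speeds $d_k$. Thus $\E Q^*$ is the sum in (\ref{main}). Below, $\|\cdot\|$ is the supremum norm and $W_1$ is the Wasserstein distance.

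\begin{theorem}\label{th2}
Let $m<d_1$ and $b<\infty$. For every $\varphi\in C^2(\mathbb R^N)$ with bounded first and second derivatives,
\begin{equation}\label{stein}
|\E\varphi(Q)-\E\varphi(Q^*)|\le C\Big(\frac{\Lambda}{\eta}\|\nabla\varphi\|+\frac{\Lambda+b}{\eta^2}\|\nabla^2\varphi\|\Big).
\end{equation}
Moreover, $W_1(Y_k,Z_k)\le C\Lambda/(d_k-m)$ for every $k\le r$.
\end{theorem}
\begin{proof}
By (\ref{dec}) it suffices to compare $\E\varphi(Y)$ with $\E\varphi(Z)$ for functions $\varphi$ on $\mathbb R^r$. Let $Z^z(t)$ be the vector of the $r$ workloads started from $z\in\mathbb R_+^r$. Then
\[
Z_k^z(t)=Z^0_k(t)+(z_k-I_k(t))^+,\qquad I_k(t)=\sup_{0\le s\le t}\{d_ks-J[0,s)\}.
\]
The time $T_k(z_k)$ at which $I_k$ reaches $z_k$ has mean $z_k/(d_k-m)$. Define
\[
\Psi(z)=\int_0^\infty\E[\varphi(Z^z(t))-\varphi(Z^0(t))]\,dt .
\]
By Fubini's theorem, $\partial_k\Psi(z)=\E\int_0^{T_k(z_k)}\partial_k\varphi(Z^z(t))\,dt$. Consequently
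\begin{align}
|\partial_k\Psi(z)|&\le\frac{\|\nabla\varphi\|\,z_k}{d_k-m},\label{s1}\\
|\partial_k\Psi(z')-\partial_k\Psi(z)|&\le C\,\frac{\|\nabla\varphi\|+z_k\|\nabla^2\varphi\|}{d_k-m}\,|z'-z|.\label{s2}
\end{align}
Since $\E\varphi(Z^z(t))\to\E\varphi(Z)$, the Markov property gives
\[
\E\Psi(Z^z(t))-\Psi(z)=\int_0^t[\E\varphi(Z)-\E\varphi(Z^z(s))]\,ds.
\]
Divide by $t$ and let $t\downarrow0$. As $\partial_k\Psi=0$ where $z_k=0$, we get, on all of $\mathbb R_+^r$,
\begin{equation}\label{poi}
\gamma\E[\Psi(z+S\one)-\Psi(z)]-\sum_kd_k\partial_k\Psi(z)=\E\varphi(Z)-\varphi(z).
\end{equation}

Apply $\Lg$ to $f(q)=\Psi(\ell_1q,\dots,\ell_rq)$. At $Q$, the result differs from the left side of (\ref{poi}) at $z=Y$ by three terms.
\begin{enumerate}
\item The boundary term $\sum_k\beta_k(Q)\partial_k\Psi(Y)$. Its absolute mean is at most $C\Lambda\|\nabla\varphi\|/\eta$, by (\ref{s1}) and Lemma \ref{l4}.
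\item The Taylor remainders for single arrivals and services. These jumps have bounded sizes and rates, so by (\ref{s2}) they contribute at most $C(\|\nabla\varphi\|+|Y|\,\|\nabla^2\varphi\|)/\eta$.
\item The effect of replacing $S\one$ by $(\ell_kA)_{k\le r}$. Given $S$, the difference has mean zero and second moment at most $CS$. Expanding at $Y+S\one$ bounds this term by $C(m\|\nabla\varphi\|+(m|Y|+b)\|\nabla^2\varphi\|)/\eta$.
\end{enumerate}
Taking expectations and using (\ref{bar}) and (\ref{gen}) proves (\ref{stein}).

Suppose now that $\varphi$, and hence $\Psi$, depends on $z_k$ only. A workload started at $z_k'>z_k$ passes through $z_k$ before it reaches zero. By the strong Markov property,
\[
|\Psi'(z_k')-\Psi'(z_k)|\le\|\varphi'\|\,(z_k'-z_k)/(d_k-m).
\]
Using this in place of (\ref{s2}) gives $|\E\varphi(Y_k)-\E\varphi(Z_k)|\le C\Lambda\|\varphi'\|/(d_k-m)$. Smoothing extends the bound to all Lipschitz $\varphi$. \qed
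\end{proof}

For $\theta\ge0$ put $s_k=\theta\cdot G(d_k)$ and $\xi_k=\theta\cdot(g_1+\dots+g_k)$. Let $\psi_k(z)=d_kz-\gamma(1-\E e^{-zS})$, and let $z_k$ be the unique nonnegative root of $\psi_k(z)=s_k$.

\begin{proposition}\label{prop}
We have $Q^*\ge0$, and
\begin{equation}\label{lst}
\E e^{-\theta\cdot Q^*}=\eta\,\frac{\xi_r-z_r}{\psi_r(\xi_r)-s_r}\prod_{k=1}^{r-1}\frac{\xi_k-z_k}{\xi_k-z_{k+1}} .
\end{equation}
On the null set where a denominator vanishes, the formula is read by continuity.
\end{proposition}
\begin{proof}
See Appendix \ref{appE}.
\end{proof}

For exponential repairs each $z_k$ solves a quadratic equation, so (\ref{lst}) is an algebraic function. Extend $e^{-t}$ from $t\ge0$ to a function on $\mathbb R$ with two bounded derivatives, and apply (\ref{stein}) with $t=\theta\cdot q$. If no station is critical, we obtain
\[
\big|\Pi_0(e^{-\theta_1},\dots,e^{-\theta_N})-\E e^{-\theta\cdot Q^*}\big|\le C\Big(\frac{|\theta|}{\eta}+\frac{(1+b)|\theta|^2}{\eta^2}\Big).
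\]
For $b\ge1$ the queue lengths have scale $b/\eta$. At the matching scale $|\theta|=O(\eta/b)$ the error is $O(1/b)$, whatever the load.

\section{The case with a critical station}\label{sec:crit}
While the backlog of a long repair drains, the content of a critical station behaves like a reflected random walk without drift. It builds up a queue that (\ref{main}) does not see.

\begin{theorem}\label{th3}
Suppose that some station is critical.
\begin{enumerate}
\item[(i)] For each $\eta_0>0$ there is $C_{\eta_0}$ such that $\Lambda+|\Delta|\le C_{\eta_0}\sqrt{1+b}$ whenever $\eta\ge\eta_0$.
\item[(ii)] Fix $m\in(0,d_1)$. Let $S$ be exponential with mean $n$ and $\gamma=m/n$, so that $b=2mn$. Then $\liminf_{n\to\infty}|\Delta|/\sqrt b>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{appD}.
\end{proof}

Together with Theorem \ref{th1}, this answers the question in the title. For any $\eta_0\in(0,d_1)$, the remainder is bounded over all breakdown mechanisms with $\eta\ge\eta_0$ and $b<\infty$ if and only if no station is critical.

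\section{Examples}\label{sec:ex}
Consider a tandem line with $\kappa=1$, with the stations now numbered along the line. Let $a=\lambda_0e_1$ and $\alpha=\lambda_1e_1$, and put $\bar\lambda=\lambda_0+m\lambda_1$. Station 1 is congested. By (\ref{traffic}), station $j>1$ is congested exactly when $\mu_j<\min_{i<j}\mu_i$, and critical exactly when equality holds.

\paragraph{Two stations} Take weights $p,1-p$ and exponential repairs of rate $\tau$, as in \cite{dim}. Uniformly over all stable $(\gamma,\tau)$, Theorem \ref{th1} gives
\[
\begin{array}{ll}
\E Q_1=\dfrac{\gamma\lambda_1^2}{\tau^2(p\nu_1-\bar\lambda)}+O(1)&\quad\text{if }p\nu_1>(1-p)\nu_2,\\[3mm]
\E Q_2=O(1)&\quad\text{if }p\nu_1<(1-p)\nu_2 .
\end{array}
\]
In each case the other mean follows from the total workload, which is that of an $M/G/1$ queue. If $p\nu_1=(1-p)\nu_2$, then $\E Q_2$ has exact order $\tau^{-1/2}$ as $\tau\to0$ with $\gamma/\tau$ fixed.

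\paragraph{Three stations} Take $\nu=(1,1,1)$ and $p=(\frac12,\frac13,\frac16)$. As a function of the arrival rate $\lambda$, the growth vector is $(0,0,3\lambda-1)$ on $[\frac13,\frac25]$, then $(0,\frac{5\lambda-2}3,\frac{1-\lambda}3)$ on $[\frac25,\frac12]$, and $(\lambda-\frac12,\frac16,\frac16)$ beyond. Uniformly over all breakdown mechanisms with $\bar\lambda<\frac13$ and $b<\infty$,
\[
\E Q=\frac{\lambda_1^2b}{2}\left[\frac{(0,0,3)}{\frac13-\bar\lambda}+\frac{(0,\frac53,-\frac{10}3)}{\frac25-\bar\lambda}+\frac{(1,-\frac53,\frac13)}{\frac12-\bar\lambda}\right]+\frac{(0,0,6\bar\lambda)}{1-3\bar\lambda}+O(1).
\]

\section{Conclusion}
We related a network of coupled processors with global breakdowns, of any size and routing, to at most $N$ single-server queues with a common input. The resulting formula for the means has a remainder bounded independently of the repair times exactly when no station is critical. If the bottleneck is also unique, the corrected formula (\ref{pk}) is uniform in the load.

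The constants depend on the network, and we have not evaluated them. It would be useful to make them explicit, and to describe the passage from a bounded remainder to one of order $\sqrt b$ as a station approaches criticality.

\appendix
\section{Analysis of the traffic equations}\label{appA}
We use two standard facts. Principal submatrices of an M-matrix are M-matrices. If $H$ is an M-matrix, $\lambda,c\ge0$ and $c\cdot H^{-1}\lambda<1$, then $H-\lambda c^\top$ is an M-matrix, by the Sherman--Morrison formula. In particular, $R^x$ is an M-matrix when $\rho(x)<1$.

\medskip\noindent\textbf{Proof of Lemma \ref{l1}}
Since $R^0$ is an M-matrix, the nonnegative matrix $I-\operatorname{diag}(\mu)^{-1}R^0$ has spectral radius less than one. So (\ref{traffic}) is the fixed point equation of a contraction in a weighted maximum norm. Its solution is unique and continuous in $y$. Iterating from $u=0$ shows that $u$, and hence $\iota$, is concave and nondecreasing in $y$. Thus $h$ is nondecreasing.

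At $y=0$ the solution is $c_0R^{-1}a/(1-c\cdot R^{-1}a)$, whose coordinates are less than one, so $y_1>0$. Every station with $\alpha_j>0$ is congested, so $y_1<\infty$. A concave nondecreasing function that takes the same value twice is constant from then on. Applied to $\iota_j$, this gives (b). For $y\ge y_r$ the congested stations have $u_j=1$. The other coordinates solve a linear system with matrix $R^0_{F_rF_r}$ in which $y$ does not appear. This gives (c).

By concavity each $u_j(y)/y$ is nonincreasing, and so is $\omega(y)/y$. On $[y_1,\infty)$ the part $(c_0+c_1)/y$ of $\omega(y)/y$ decreases strictly. Since $\omega\le1$, the first sentence of (a) follows. At $y_1$ we have $h=0$ and $u_1=1$. Hence $u=\omega R^{-1}\lambda(d_1)$ and $\omega\rho(d_1)=c_0+c\cdot u=\omega$. Finally, $\rho$ is convex and $\rho(0)<1$, which completes (a). \hfill$\square$

\begin{lemma}\label{lM}
Let $h^x$ vanish on the set $F$. Suppose that $x<d_1$, or $\kappa<1$, or $1\notin F$. Then $R^x_{FF}$ is an M-matrix.
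\end{lemma}
\begin{proof}
The case $x<d_1$ was noted above. For $x\ge d_1$ we have $h^x=\omega\lambda(x)-Ru^x$, so $R_{FF}u^x_F\ge\omega\lambda_F(x)$. Thus $c_F\cdot R_{FF}^{-1}\lambda_F(x)\le c_F\cdot u^x_F/\omega$. This is less than one if $c_0>0$. It is also less than one if $1\notin F$, because $u_1^x=1$ and $c_0+c_1>0$. \qed
\end{proof}

\noindent\textbf{Proof of Lemma \ref{l2}}
Lemma \ref{lM} applies with $x=d_k$ and $F=F_k$. The conditions other than the normalization therefore determine $\ell_k$ up to a factor, namely $\ell_{kk}=1$ and $\ell_{kF}=-R^{d_k}_{kF}(R^{d_k}_{FF})^{-1}\ge0$.

For $x>d_k$, use (\ref{drift}) at level $d_k$ with $\chi=u^x$, and multiply by $\ell_k$. The right side vanishes, since $\ell_kh^{d_k}=0$ and $u^{d_k}-u^x$ is supported on $F_k$. We obtain
\[
\ell_kG(x)=(x-d_k)\,\ell_k\alpha .
\]
The left side is positive, so we can normalize by $\ell_k\alpha=1$. For $x\le d_k$ the supports of $\ell_k$ and $G(x)$ are disjoint. Hence $\ell_kG(x)=(x-d_k)^+$ for all $x$. The matrix $(\ell_{ki})_{k,i\le r}$ is triangular with positive diagonal. This gives the $g_k$, and then (\ref{G}), because $G(x)$ is supported on the congested stations. \hfill$\square$

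\section{On the sample paths}\label{appB}
All paths are taken left-continuous. Put $V[s,t)=\int_s^t\sigma(Q)$ and $B[s,t)=\int_s^t\sigma(Q)\chi(Q)$. Then
\begin{equation}\label{path}
Q(t)=Q(s)+A[s,t)+(t-s)a-RB[s,t)+M[s,t).
\end{equation}
Here $A[s,t)=\hat A(J(t))-\hat A(J(s))$, where $J(t)-J(s)=J[s,t)$ and $\hat A$ is a Poisson process with rates $\alpha$, independent of $J$. The term $M$ is the compensated sum of the other jumps. Given $J$ and $\hat A$, it is a martingale with bounded jumps and bounded jump rate. By Bernstein's inequality, on an interval of length $n$ and conditionally on $J$ and on the past,
\begin{equation}\label{bern}
\Prob\big(\sup|M[s,t)|>z\big)\le C\exp\big(-\min(z,z^2/n)/C\big).
\end{equation}
The same bound holds for the centred increments of $\hat A$.

On an interval of length $t$ we have $t\le V\le Ct$, $B\le V\one$ and $c_0V+c\cdot B\le t$. The last inequality is an equality if the network is nonempty inside the interval. In this appendix, constants may also depend on the level $x$.

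\begin{lemma}\label{lU}
Let $x$ and $F$ be as in Lemma \ref{lM}. Let $w=(R^x_{FF})^{-1}\one$, and let $\delta\ge0$ satisfy $u_F^x+\delta w\le\one$. For $0\le T\le\infty$ put
\[
K=\sup_{0\le s\le T}\ \max_{i\in F}\,\{A_i[t-s,t)+M_i[t-s,t)-(x\alpha_i+\delta)s\}.
\]
Then $|Q_F(t)|\le C(K+|Q_F(t-T)|)$. For $T=\infty$ the last term is omitted, provided that the network was empty at some time before $t$.
\end{lemma}
\begin{proof}
If the network is empty at some time in $[t-T,t]$, move $t-T$ to the last such time. We may thus assume that it is nonempty on $(t-T,t]$. Write $H=R^x_{FF}$, and write $V(s),B(s)$ for the increments over $[t-s,t)$. Then
\[
\lambda(x)s-RB(s)=h^xV(s)+R^x(u^xV(s)-B(s)).
\]
We take the rows in $F$, where $h^x=0$. Every application of the lemma has $u^x_i=1$ for $i\notin F$, and we include this among its hypotheses. The columns outside $F$ then contribute nonpositive terms. Since $s\le V(s)$, equation (\ref{path}) gives
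\[
HD(s)\le Q_F(t-s)+K\one,\qquad D(s):=H^{-1}Q_F(t)+B_F(s)-(u_F^x+\delta w)V(s).
\]
Let $\zeta=\max_{i,s}D_i(s)/w_i$, attained at $(i,s)$ with $s$ as large as possible. The function $D_i$ is nondecreasing where station $i$ is busy. Hence $s=T$ or $Q_i(t-s)=0$. The signs of the entries of $H$ now give
\[
\zeta=\zeta(Hw)_i\le(HD(s))_i\le K+|Q_F(t-T)|.
\]
Finally $H^{-1}Q_F(t)=D(0)\le\zeta w$, and $H^{-1}$ is nonnegative with positive diagonal. \qed
\end{proof}

Let $L^x=\{i:u_i^x<1\}$. Lemma \ref{lU} applies with $F=L^x$, $T=\infty$ and some $\delta=\delta(x)>0$. Denote the resulting $K$ by $K_x(t)$. For $x>m$ we have $J[t-s,t)\le Z(x,t)+xs$. So $A[t-s,t)$ is at most the sum of the increments of $\hat A$ over two adjacent intervals, of lengths $Z(x,t)$ and $xs$. Summing (\ref{bern}) over integer window lengths yields
\begin{equation}\label{K}
\E\big[\,|Q_{L^x}(t)|\ \big|\ J\big]\le C\,\E[K_x(t)\mid J]\le C(1+Z(x,t)).
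\end{equation}
Here $t$ may be a function of $J$.

\medskip\noindent\textbf{Proof of Lemma \ref{l3}}
Take $x\in(m,d_1)$, so that $L^x$ contains all stations. We have $\E Z(x,t)=b/(2(x-m))$. By (\ref{K}), the network started empty satisfies $\sup_t\E|Q(t)|<\infty$. The empty state can be reached from every state. Hence there is a unique stationary law, and it has finite mean.

Next take $x=d_r$. Then $L^x$ consists of the noncritical stations of $F_r$. These receive no batches, so $K_x$ involves only $M$, and $\E K_x\le C$. \hfill$\square$

\medskip
From now on $Q(t)$, $t\in\mathbb R$, is stationary.

\begin{lemma}\label{lL}
Let $j$ be congested and $x>d_j$. There is $\varepsilon>0$ with the following property. If $s>0$ and
\[
Q(t)\ge\lambda(x)t-RB[0,t)-\varepsilon s\one\qquad\text{for all }t\in[0,s],
\]
then $Q_j(s)>0$.
\end{lemma}
\begin{proof}
Write $V,B$ for the increments over $[0,t)$. Call $y>0$ \emph{admissible} if the hypothesis implies $xt\ge yV-C\varepsilon s$ on $[0,s]$, with $C$ independent of $\varepsilon$ and $s$. Small $y$ are admissible, since $V\le Ct$. For admissible $y$, the inequality $t\ge c_0V+c\cdot B$ gives
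\begin{equation}\label{low}
Q(t)\ge h(y)V+R^0D(t)-C\varepsilon s\one,\qquad D(t):=u(y)V-B .
\end{equation}

Let $w=(R^0)^{-1}\one$ and $\zeta=\max_{i,t}D_i(t)/w_i$. If $\zeta>0$, take a maximizer $(i,t)$ with $t$ minimal. Since $D_i$ is nonincreasing where station $i$ is busy, $Q_i(t)=0$. Then (\ref{low}) gives $\zeta\le(R^0D(t))_i\le C\varepsilon s$. Thus $D\le C\varepsilon s\one$ on $[0,s]$, and so $t\ge\omega(y)V-C\varepsilon s$. This shows that $x\omega(y)$ is admissible.

For $y\le y_j$ we have $x\omega(y)\ge(x/d_j)y$, by Lemma \ref{l1}(a). After a fixed number of steps we reach an admissible $y>y_j$. For this $y$ we have $h_j(y)>0$ and $D_j\ge0$, while $D\le C\varepsilon s\one$. Hence (\ref{low}) gives $Q_j(s)\ge(h_j(y)-C\varepsilon)s$, which is positive for small $\varepsilon$. \qed
\end{proof}

\section{On the boundary terms}\label{appC}
Let $s^*(x,t)$ be the largest maximizer in (\ref{Z}). The next lemma formalizes the following idea. If a congested station is empty, the workload at any higher speed has been positive only for a short time. The stations with higher thresholds then hold only recent arrivals.

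\begin{lemma}\label{lK}
Let $j$ be congested, $x>d_j$ and $L=L^x$. With constants depending also on $x$,
\begin{align}
\Prob(Q_j(t)=0\mid J)&\le Ce^{-s^*(x,t)/C},\label{k1}\\
\E[\,|Q_L|;\,Q_j=0\,]&\le C\sup_{n\ge1}n^{-1}\,\Prob(Q_j+|Q_L|\le n).\label{k2}
\end{align}
\end{lemma}
\begin{proof}
Take $t=0$ and $s^*=s^*(x,0)$. Let $\delta'=\min(\delta,\varepsilon)/4$, where $\delta=\delta(x)$ and $\varepsilon$ is from Lemma \ref{lL}. Call an integer $n\ge1$ \emph{good} if:
\begin{enumerate}
\item[(a)] $|M[s,t)|\le\delta'n$ for $-n\le s\le t\le0$;
\item[(b)] $|\hat A(z')-\hat A(z)-(z'-z)\alpha|\le\delta'n$ whenever $z,z'\in[J(-n),J(0)]$ both lie within distance $xn$ of the same point $J(-l)$, for some $l\in\{0,\dots,n\}$.
\end{enumerate}
Otherwise call $n$ bad, and declare $0$ bad. Let $\mathcal G_n$ be generated by $J$ and by the history of the network before time $-n$. By (\ref{bern}) and a union bound over $l$,
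\[
\Prob(n\text{ is bad}\mid\mathcal G_n)\le Ce^{-n/C}.
\]
Let $n_0\ge1$ be the least integer such that all $n\ge n_0$ are good.

\emph{Step 1: if $Q_j(0)=0$, then $s^*\le n_0$.} Suppose that $s^*>n_0$, and put $n=\lceil s^*\rceil\le2s^*$. Since $s^*$ is a maximizer,
\[
J[-n,-s^*)\le x(n-s^*),\qquad J[-s^*,-s^*+t)\ge xt\quad(0\le t\le s^*).
\]
Condition (b) with $l=n$ gives $A[-s^*,-s^*+t)\ge xt\alpha-\delta'n\one$. By (a) and (\ref{path}), the hypothesis of Lemma \ref{lL} holds on $[-s^*,0]$, so $Q_j(0)>0$. This proves the step, and (\ref{k1}) follows.

\emph{Step 2: if $Q_j(0)=0$ and $n_0=n$, then}
\begin{equation}\label{st2}
Q_j(-n)+|Q_L(-n)|\le Cn,\qquad |Q_L(0)|\le Cn+|A[-n,0)| .
\end{equation}
Since $s^*\le n$, for every $s\ge0$ we have
\[
J[-n-s,-n)\le J[-n-s,-s^*)\le x(n+s).
\]
The integer $\lceil n+s\rceil\le2(n+s)$ is good. Using (a), and (b) with $l=n$, we get
\[
A_i[-n-s,-n)+M_i[-n-s,-n)\le(x\alpha_i+\delta)(n+s).
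\]
So $K_x(-n)\le Cn$, and Lemma \ref{lU} gives $|Q_L(-n)|\le Cn$. The other bounds in (\ref{st2}) follow from (\ref{path}) on $[-n,0)$ and (a).

\emph{Step 3.} If $n_0=n$, then $n-1$ is bad. By the Cauchy--Schwarz inequality,
\[
\E\big[(Cn+|A[-n,0)|)\,1\{n-1\text{ is bad}\}\ \big|\ \mathcal G_n\big]\le C(n+J[-n,0))e^{-n/C}.
\]
The variable $J[-n,0)$ is independent of $Q(-n)$ and has mean $mn\le d_1n$. Only the first moment of the repair time enters here. By (\ref{st2}) and stationarity,
\[
\E[\,|Q_L|;\,Q_j=0\,]\le C\sum_{n\ge1}ne^{-n/C}\,\Prob(Q_j+|Q_L|\le Cn),
\]
which implies (\ref{k2}). \qed
\end{proof}

\noindent\textbf{Proof of Lemma \ref{l4}}
For congested $i$, fix $x>d_i$ below every threshold that exceeds $d_i$. By Lemma \ref{l1}, $L^x$ contains all noncritical stations of $F_i$. So (\ref{k2}) gives $\E[\,|Q_{F_i}|;Q_i=0\,]\le C\Lambda$. As $\ell_k$ is supported on $\{k\}\cup F_k$, it follows that
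\begin{equation}\label{easy}
\E[Y_k;\,Q_i=0]\le C\Lambda\qquad\text{if }i=k\text{ or }d_i<d_k .
\end{equation}
By (\ref{beta}), this proves the first claim unless thresholds coincide.

\emph{Equal thresholds.} Let $\T$ be the set of stations with a given finite threshold $d$. Put $F=\{i:d_i>d\}$ and $F'=\T\cup F$. There is a row vector $w\ge0$, supported on $F'$ and positive on $\T$, such that $wR^d$ is zero on $F$ and nonnegative on $\T$. If $\kappa<1$ or $d>d_1$, take $w=\one_\T^\top(R^d_{F'F'})^{-1}$, using Lemma \ref{lM}. Otherwise take $w=c^\top R^{-1}$, for which $wR^{d_1}=(1-\rho(d_1))c^\top=0$.

Since $R^d_{FF}$ is invertible, $w=\sum_{k\in\T}\pi_k\ell_k$ with $\pi_k=w_k/\ell_{kk}>0$. Rescale $w$ so that $\sum_k\pi_k=1$. Then $\sum_k\pi_kU_{ki}\ge0$ for $i\in\T$.

Apply (\ref{bar}) to $\sum_{k\in\T}\pi_k(Y_k-\bar Y)^2$, where $\bar Y=\sum_k\pi_kY_k$. A common shift of the $Y_k$ does not change this function. So the drift $m-d$ and the common part $S$ of a batch play no role, and the squared jumps contribute at most $C$. Thus
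\[
0\le C+\E\sum_{k\in\T}\pi_k(Y_k-\bar Y)\beta_k(Q).
\]
Insert (\ref{beta}). The terms with $d_i<d$ are at most $C\Lambda$ by (\ref{easy}). For $i\in\T$, the terms containing $\bar Y$ have a nonpositive sum, and the term containing $Y_i$ is covered by (\ref{easy}). The remaining terms have $U_{ki}\le0$. Therefore
\[
\sum_{k,i\in\T,\ k\ne i}\pi_k|U_{ki}|\,\E[\sigma(Q)Y_k;\,Q_i=0]\le C\Lambda .
\]
These are exactly the terms of (\ref{beta}) that (\ref{easy}) does not cover. The first claim follows.

\emph{Unique bottleneck.} Now $\beta_1=\sigma U_{11}1\{q_1=0\}$, with the exception noted after (\ref{beta}), and
\[
U_{11}=\ell_1R^{d_1}u^{d_1}=c_0\,\ell_1\lambda(d_1).
\]
If $\kappa=1$, then $Y_1\beta_1(Q)=0$ and we are done. Let $\kappa<1$, so that $U_{11}>0$. Equation (\ref{bar}) for $\ell_1q$ gives $\E\beta_1(Q)=\eta$, and hence $\Prob(Q_1=0)\le C\eta$.

For $n\ge1$ apply (\ref{bar}) to $f(Y_1)$, where $f(z)=((n'-z)^+)^2$ and $n'=n+|\ell_1|$. The first-order terms have mean $\E[f'(Y_1)(\beta_1-\eta)]\ge-2n'\eta$. All Taylor remainders are nonnegative, by convexity. On $\{Y_1\le n,\,Q_1>0\}$, those due to services at station 1 contribute at least $1/C$. Indeed, $f$ is quadratic over the range of these jumps, and their mean is nonzero because $(\ell_1R)_1\ge U_{11}>0$. Hence $\Prob(Y_1\le n)\le Cn\eta$.

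As no station is critical, $L^x$ consists of all stations except 1 when $x$ is slightly above $d_1$. So (\ref{k2}) gives $\E[Y_1;Q_1=0]\le C\eta$. \hfill$\square$

\section{On critical stations}\label{appD}
\textbf{Proof of Theorem \ref{th3}}
Write $F=F_r$, and recall that $\alpha_F=0$.

(i) Constants may here depend on $\eta_0$. Put $x=d_1-\eta_0/2$, $x'=d_1-3\eta_0/4$ and $s^*=s^*(x,0)$. Then $Z(x,-s^*)=0$, so $\E|Q(-s^*)|\le C$ by (\ref{K}). Apply Lemma \ref{lU} at level $d_r$, with the set $F$, $\delta=0$ and $T=s^*$. It gives
\[
|Q_F(0)|\le C\Big(|Q(-s^*)|+\sup_{s\le s^*}|M[-s,0)|\Big).
\]
Given $J$, the supremum has mean at most $C\sqrt{s^*}$, by Doob's inequality. Also $(x-x')s^*\le Z(x',0)$, so $\E s^*\le Cb$. Hence $\Lambda\le C\sqrt{1+b}$, and (\ref{gen}) bounds $\Delta$.

(ii) Fix $x>d_r$. With probability $1-\exp(-me^{-3x})$, a repair longer than $3xn$ begins in $(-2n,-n)$. Condition on such a path $J$. Then $Z(x,\cdot)>0$ on $[-n,0]$, so $s^*(x,t)\ge n/2$ for $t\in[-n/2,0]$. Let $\Theta(t)$ be the time in $[-n/2,t]$ during which some congested station is empty. By (\ref{k1}), $\E[\Theta(0)\mid J]\le C$.

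Let $j$ be critical. Let $w\ge0$ be row $j$ of $(R^0_{FF})^{-1}$, extended by zero, and put $X=wQ$. Batches do not change $X$. When all congested stations are busy, (\ref{drift}) shows that $X$ has drift $\sigma1\{Q_j=0\}\ge0$. At such times its predictable quadratic variation grows at rate at least $1/C$. Indeed, the total rate of single arrivals and services is bounded; if $Q_j=0$ the drift is at least 1, and if $Q_j>0$ the services at $j$ contribute a drift $-\sigma(wR)_j\le-1$.

For a suitable $C$, the process $\tilde X=X+C\Theta$ is therefore a nonnegative submartingale on $[-n/2,0]$ with bounded jumps. Let $-n/2+T$ be the first time at which $\tilde X\ge z$, with $T=n/2$ if there is none. Optional stopping for $\tilde X^2$ gives $\E[T\mid J]\le C(z+1)^2$.

Choose $z$ to be a small multiple of $\sqrt n$, so that this bound is at most $n/4$ for large $n$. Then $\tilde X$ reaches $z$ with probability at least $1/2$, and so $\E[\tilde X(0)\mid J]\ge z/2$. Removing the conditioning gives $\liminf_n\E|Q_F|/\sqrt n>0$. The vectors $g_k$ vanish on $F$, so $|\Delta|\ge\E|Q_F|$. \hfill$\square$

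\section{On the derivation of the transform}\label{appE}
\textbf{Proof of Proposition \ref{prop}}
Almost surely, $x\mapsto Z(x,0)$ is convex and piecewise linear on $[d_1,\infty)$ and vanishes for large $x$. It is thus a finite sum $\sum_iw_i(x_i-x)^+$ with $w_i>0$. For any real numbers $t_l$,
\begin{equation}\label{pos}
\sum_lt_lZ_l=\sum_iw_i\sum_lt_l(x_i-d_l)^+ .
\end{equation}
In particular $Q^*=\sum_iw_iG(x_i)\ge0$.

Let $t_l=\theta\cdot g_l$ and $\xi_0=0$. For $z\ge0$ put $X=\sum_{l<k}t_lZ_l+(z-\xi_{k-1})Z_k$. The piecewise linear function associated with $X$ in (\ref{pos}) equals $\theta\cdot G$ up to $d_k$ and has slope $z$ afterwards. Hence $X\ge0$.

Put $H_l=d_l\,\E[\exp(-\sum_{i<l}t_iZ_i);\,Z_l=0]$, so that $H_1=\eta$. Note that $Z_l=0$ implies $Z_i=0$ for all $i\ge l$. The stationary process $e^{-X}$ has mean drift zero, which reads
\begin{equation}\label{fe}
(\psi_k(z)-s_k)\,\E e^{-X}=\sum_{l<k}t_lH_l+(z-\xi_{k-1})H_k .
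\end{equation}
Setting $z=z_k$ gives $\sum_{l<k}t_lH_l=(\xi_{k-1}-z_k)H_k$. So the right side of (\ref{fe}) equals $(z-z_k)H_k$, and
\[
(\xi_k-z_{k+1})H_{k+1}=(\xi_k-z_k)H_k .
\]
Since $\ell_k\alpha=1$ for all $k$, we have $\sum_kg_k=\alpha$ and $\xi_r\ge0$. Taking $k=r$ and $z=\xi_r$ in (\ref{fe}) gives (\ref{lst}).

If a denominator vanishes, then for some $k$ we have $\xi_k\ge0$, and $\gamma(1-\E e^{-\xi_kS})$ equals a fixed linear function of $\theta$. By strict concavity, this happens at no more than one point of each open ray on which $\xi_k>0$. As $\xi_k$ is a nonzero linear form in $\theta$, the exceptional set is null. \hfill$\square$

\end{document}
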